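# A Derivative-Free Proof for the Logarithmic Parametrization of Correlation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Archakov–Hansen theorem, which states that the off-diagonal elements of $\log C$ parametrize the non-singular correlation matrices without restrictions. Existence and uniqueness are read off from the same inequality. The proof uses the spectral theorem, the bound $e^t\geq 1+t$, and the extreme value theorem. No matrix function is differentiated, and no fixed-point theorem or convex analysis is needed.

*Keywords:* Correlation Matrix, Matrix Logarithm, Klein's Inequality.

*JEL Classification:* C10; C58; C65

## 1 Introduction

We give an elementary proof that the diagonal of a real symmetric matrix can be chosen in exactly one way to make its exponential a correlation matrix. This is the main theorem of Archakov and Hansen (2021). Their argument computes the Jacobian of a fixed-point mapping, bounds its eigenvalues through a sequence of lemmas, and appeals to Banach's theorem.

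Later proofs are variational. Zwiernik (2025) obtains the result from a general theorem on mixed parametrizations, based on convex duality. The simplest proof we know, and the closest to ours, is in Archakov and Hansen (2026a, Theorem 1). They minimize the relevant case of Zwiernik's objective function. Its gradient is found by differentiating a matrix power series, its Hessian is found from the integral formula for the derivative of the matrix exponential, and strict convexity follows from the Schur product theorem. Archakov and Hansen (2026b) extend the Hessian approach to Box–Cox transformations.

We keep their objective function and its lower bound, and replace the rest of the argument with one trace inequality, which we prove in a few lines. The tools are classical. The inequality is a form of that of Klein (1931), and our proof of it is the standard one, see Carlen (2010). The closely related Gibbs variational principle was used by Mermin (1965) to show that a thermal density determines its potential. Our final step is a simple case of a device from the theory of monotone operators, see Minty (1962). The contribution is to show that these tools alone give the whole theorem.

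Section 2 explains the idea, Section 3 states the results, and Section 4 gives an extension and a comparison with the earlier proof. Section 5 concludes, and the Appendix contains the complete proofs.

## 2 Motivation

For $n=1$ the problem is to solve $e^x=1$. Suppose we did not know the solution, and let $x^\ast$ be a minimizer of $f(x)=e^x-x$. The exponential function lies above its tangents,

$$e^y>e^x+(y-x)e^x,\qquad y\neq x, \tag{1}$$

and setting $y=x^\ast$ gives

$$(x-x^\ast)(e^x-1)>f(x)-f(x^\ast)\geq0,\qquad x\neq x^\ast .$$

So $e^x-1$ is negative to the left of $x^\ast$ and positive to the right. Being continuous, it vanishes at $x^\ast$ and nowhere else.

The apparent obstacle for $n\geq2$ is that two symmetric matrices need not have common eigenvectors. This does not matter once we take traces. Each matrix can be diagonalized in its own basis, and the trace version of (1) is then a sum of scalar inequalities with non-negative weights. The argument above therefore works in every dimension.

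## 3 Theoretical Framework and Main Results

We use the notation of Archakov and Hansen (2021). All matrices are real and $n\times n$. We write $\mathrm{diag}(x)$ for the diagonal matrix formed from a vector $x$, and $\mathrm{diag}(M)$ for the vector of diagonal elements of a matrix $M$. The vector $\mathrm{vecl}(M)$ collects the elements below the diagonal, $\iota$ is the vector of ones, and $e_i$ is the $i$-th unit vector.

For a symmetric $A$, let $A[x]$ be the matrix that has diagonal $x\in\mathbb{R}^n$ and agrees with $A$ elsewhere. Define

$$\delta(x)=\mathrm{diag}(e^{A[x]}),\qquad f(x)=\operatorname{tr}e^{A[x]}-\iota'x .$$

Both functions are continuous, because the exponential series converges uniformly on bounded sets. The matrix $e^{A[x]}$ is symmetric and positive definite, so it is a correlation matrix exactly when $\delta(x)=\iota$.

**Theorem 1** (Archakov and Hansen, 2021). *Let $A$ be any real symmetric $n\times n$ matrix. Then $e^{A[x]}$ is a correlation matrix for one and only one $x\in\mathbb{R}^n$.*

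The positive definite matrices $C$ with $\mathrm{vecl}(\log C)=\mathrm{vecl}(A)$ are precisely the matrices $e^{A[x]}$. The theorem thus says that $\gamma(C)=\mathrm{vecl}(\log C)$ is a bijection from the non-singular correlation matrices onto $\mathbb{R}^{n(n-1)/2}$.

The proof follows Section 2, with the following result in place of (1).

**Lemma 1** (Klein's inequality). *For symmetric matrices $X$ and $Y$,*

$$\operatorname{tr}e^Y\geq\operatorname{tr}e^X+\operatorname{tr}[(Y-X)e^X], \tag{2}$$

*and the inequality is strict if $X\neq Y$.*

We apply the lemma twice. The first application shows that $f$ has a minimizer. The second shows that $\delta(x)-\iota$ vanishes there and nowhere else.

## 4 Auxiliary Results and Comparison

### 4.1 Covariance Matrices with Given Variances

The same proof gives the existence and uniqueness statement in Archakov and Hansen (2021, Corollary 2).

**Corollary 1.** *Let $A$ be symmetric and let $v\in\mathbb{R}^n$ have positive elements. Then $\mathrm{diag}(e^{A[x]})=v$ for one and only one $x\in\mathbb{R}^n$.*

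### 4.2 Comparison with the Hessian Proof

The table lists what each proof uses to reach Theorem 1. Both also use the spectral theorem and the extreme value theorem.

| Step | Archakov and Hansen (2026a) | This paper |
|---|---|---|
| $f$ has a minimizer | Jensen's inequality | Lemma 1 |
| A minimizer is a solution | Termwise differentiation of the matrix exponential series; first-order condition | Lemma 1 and continuity |
| There is no other solution | Integral formula for the Fréchet derivative; Hessian as an integral of Hadamard products; Schur product theorem; second-order criterion for strict convexity | Lemma 1 |

The last two rows are settled by a single display, (A.2). The work has not been moved into Lemma 1, whose proof consists of one identity between finite sums and the bound $e^t\geq1+t$.

## 5 Concluding Remarks

We have shown that the bijectivity of $\gamma(C)$ follows, in every dimension, from the fact that the scalar exponential lies above its tangents. Derivatives remain useful for questions beyond Theorem 1, such as the analyticity of the inverse mapping and the speed of algorithms that evaluate it. These questions are treated in Archakov and Hansen (2026a).

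## Appendix of Proofs

**Proof of Lemma 1.** Choose orthonormal bases with $Xp_i=\lambda_ip_i$ and $Yq_j=\mu_jq_j$. The weights $w_{ij}=(p_i'q_j)^2$ sum to one over either index, and $\operatorname{tr}(Ye^X)=\sum_ie^{\lambda_i}p_i'Yp_i=\sum_{i,j}w_{ij}e^{\lambda_i}\mu_j$. Hence

$$\operatorname{tr}e^Y-\operatorname{tr}e^X-\operatorname{tr}[(Y-X)e^X]=\sum_{i,j}w_{ij}e^{\lambda_i}\left[e^{\mu_j-\lambda_i}-1-(\mu_j-\lambda_i)\right]. \tag{A.1}$$

Every term is non-negative, since $e^t>1+t$ for $t\neq0$. If $X\neq Y$, then $p_i'(Y-X)q_j=(\mu_j-\lambda_i)p_i'q_j$ is non-zero for some $(i,j)$, and the corresponding term is positive. $\square$

**Proof of Theorem 1.** Apply (2) with $X=\mathrm{diag}(x)$ and $Y=A[x]$. The last term vanishes, because $e^X$ is diagonal and $Y-X$ has zero diagonal. So $f(x)\geq\sum_i(e^{x_i}-x_i)\to\infty$ as $\|x\|\to\infty$, and the continuous function $f$ has a minimizer, $x^\ast$.

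Now apply (2) with $X=A[x]$ and $Y=A[x^\ast]$, for which the last term is $(x^\ast-x)'\delta(x)$. Rearranging gives

$$(x-x^\ast)'[\delta(x)-\iota]>f(x)-f(x^\ast)\geq0\qquad\text{for all }x\neq x^\ast. \tag{A.2}$$

Thus $\delta(x)\neq\iota$ for all $x\neq x^\ast$. With $x=x^\ast+te_i$, (A.2) says that $\delta_i(x^\ast+te_i)-1$ has the sign of $t$ for all $t\neq0$, so by continuity it vanishes at $t=0$. This holds for every $i$, and therefore $\delta(x^\ast)=\iota$. $\square$

**Proof of Corollary 1.** Replace $\iota$ by $v$ in the definition of $f$ and in the preceding proof. The lower bound becomes $\sum_i(e^{x_i}-v_ix_i)$. Since $v_i>0$, each summand is bounded below and tends to infinity as $|x_i|\to\infty$, so $f$ again has a minimizer. The rest is unchanged. $\square$
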